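# The price of superefficiency in locally asymptotically normal quantum statistical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classical locally asymptotically normal model, an estimator whose rescaled risk vanishes at one point has unbounded rescaled risk nearby. We show that a $D$-extendible q-LAN model escapes this rule exactly when every direction moves the support of the limiting state. An estimator can then be exact at a point and, in many models, stay below the Holevo bound everywhere. For the full pure state model this is possible if and only if the Hilbert space has dimension at least three. When the rule does hold, we compute two terms of the divergence; the leading constant is given by the Kubo–Mori information. We also characterize the submodels that can be selected consistently at bounded risk, and prove a finite-sample oracle inequality for pure states with no logarithmic factor.

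## 1 Introduction

Hodges' estimator replaces an efficient estimate by a fixed value $\theta_0$ whenever the two are close. Its rescaled risk tends to zero at $\theta_0$, but has peaks of diverging height next to $\theta_0$. Under classical local asymptotic normality (LAN), no other construction can remove the peaks. Their minimal height is determined in the limiting Gaussian shift model.

**Theorem 1.1** (Bickel [1]). *Among estimators of $h$ in the model $N(h,1)$ whose quadratic risk at $h=0$ is at most $\varepsilon$, the smallest maximal risk is $(2+o(1))\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

The same obstruction causes the logarithmic losses in adaptive and sparse estimation [2, 5]. It is also the reason why consistent model selection is incompatible with bounded rescaled risk [12, 20].

Fujiwara and Yamagata [6] proved a representation theorem for quantum LAN (q-LAN) models that are $D$-extendible, and used it to study efficiency. They constructed a quantum Hodges estimator for pure qubit states by thresholding the outcome of an efficient measurement, and observed the familiar diverging peaks [6, Section 5.1]. They also constructed a James–Stein estimator. Shrinkage of measured data was later studied in [15, 16], and the theory of [6] was extended to tests in [11].

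For a different purpose, Example 2.1 of [6] considers the test $\{\rho_0^{\otimes n},I-\rho_0^{\otimes n}\}$ in a pure state model. This test never rejects at $\theta_0$, yet it has positive limiting power at local alternatives. No classical LAN model admits such a test. The two examples together raise a question: *are the peaks of a quantum Hodges estimator forced by the model, and if so, how high must they be?* We answer it for all $D$-extendible q-LAN models.

The closest quantum result that we know is due to Hayashi [8]. Building on work of Nagaoka, he showed that the Kubo–Mori information gives the best large deviation exponent that a consistent estimator of one parameter can have at a single point. The risk at nearby points is not controlled there, and he remarks that linking this information to local asymptotic minimax theory seems too difficult. Theorem 2.4 below provides such a link. Its second term involves the relative entropy variance, known from hypothesis testing [13, 19]. Sparse pure states can be learned at a cost nearly linear in the support size [17]. Our Theorem 2.6 concerns the exact constant: for blocks of dimension at least two, it attains the Holevo bound of an oracle who knows the support.

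Section 2 states the results. Section 3 collects the lemmas, whose proofs are in the Appendix. Section 4 proves the theorems, Section 5 applies them to i.i.d. models, and Section 6 lists what remains open.

## 2 Main results

Let $\{\rho^{(n)}_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be q-LAN and $D$-extendible at $\theta_0$ [6, Definitions 1.2 and 2.2]. Write $\rho_h^{(n)}$ for the state at $\theta_0+h/\sqrt n$. The assumption supplies observables $X^{(n)}=(X_1^{(n)},\dots,X_r^{(n)})$, a matrix $\Sigma=V+iS\ge0$ with real part $V>0$, and a real $r\times d$ matrix $F$ of rank $d$. The limit model is $\phi_h\sim N(VFh,\Sigma)$ on the von Neumann algebra $\mathcal A=\mathrm{CCR}(S)$, with canonical observables $X$. The facts that we take from [6] are stated in Section 3.

Fix a weight $G>0$ and put $|x|_G^2=x^\top Gx$. The asymptotic representation bound of [6], which is the Holevo bound of the limit model, can be written [10, Chapter VI] as
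$$c_G=\min\{\operatorname{Tr}GU:\ U,K\text{ real},\ U\ge K^\top\Sigma K,\ K^\top VF=I\}.\tag{2.1}$$
An estimator of $h$ is a sequence $\mathbf M=(M^{(n)})$ of POVMs over $\mathbb R^d$. Its asymptotic risk is
$$R_{\mathbf M}(h)=\sup_{L>0}\limsup_{n\to\infty}\int \big(L\wedge|x-h|_G^2\big)\operatorname{Tr}\rho_h^{(n)}M^{(n)}(dx).$$
Theorem 1.1 and the peaks found in [6] suggest the following statement.

**Conjecture.** If $R_{\mathbf M}(0)=0$, then $R_{\mathbf M}$ is unbounded.

It is false for the very model in which those peaks were observed.

**Example 2.1.** Take the two-parameter pure qubit model of [6, Section 5.1], with $\theta_0=0$, $G=I$ and $c_G=4$. Its limit is the coherent state of amplitude $(h^1+ih^2)/2$. Let the light leak into a photon counter, and stop at the first click, when a fraction $u$ of the intensity remains. Apply the efficient estimator to the remainder and multiply the result by $\sqrt u$. If there is no click, report $0$.

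The vacuum never clicks, so the risk at $h=0$ is zero. For $h\ne0$ and $\lambda=|h|^2/4$, we shall find the risk
$$4\Big(1+\frac{1-e^{-\lambda}}{\lambda}-2e^{-\lambda}\Big)<5.\tag{2.2}$$
By Lemma 3.1, this is the asymptotic risk of a sequence of measurements on the qubits.

**Definition 2.2.** The *price of superefficiency* at level $\varepsilon\ge0$ is
$$P_G(\varepsilon)=\inf\Big\{\sup_hR_{\mathbf M}(h):R_{\mathbf M}(0)\le\varepsilon\Big\}.$$
An estimator *selects* a proper linear subspace $\mathcal T\subset\mathbb R^d$ if $\operatorname{Tr}\rho_h^{(n)}M^{(n)}(\mathcal T)\to1$ for all $h\in\mathcal T$. The infimum of $\sup_hR_{\mathbf M}(h)$ over such estimators is denoted by $Q_G(\mathcal T)$.

To describe these quantities, put $\mathcal J=V^{-1/2}SV^{-1/2}$ and $v_h=V^{1/2}Fh$. Then $0\le|\mathcal J|\le I$. Let $E$ be the orthogonal projection onto $\mathcal E=\ker(I-|\mathcal J|)$. Since $\mathcal J^2=-I$ on $\mathcal E$, we regard $\mathcal E$ as a complex Hilbert space on which $i$ acts as $\mathcal J$. Let $f(\nu)=\nu^{-1}\operatorname{artanh}\nu$ for $0<\nu<1$, with $f(0)=1$ and the convention $f(1)=0$. Define
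$$\alpha(h)=\tfrac12Ev_h,\qquad D(h)=\tfrac12v_h^\top f(|\mathcal J|)v_h,\qquad W(h)=v_h^\top f(|\mathcal J|)^2v_h,$$
and set $\lambda(h)=\|\alpha(h)\|^2$ and $\mathcal N=\ker\alpha$.

By Lemma 3.2, $\mathcal N$ consists of those $h$ for which $\phi_h$ and $\phi_0$ have the same support. For such $h$, the numbers $D(h)$ and $W(h)$ are the relative entropy of $\phi_h$ with respect to $\phi_0$ and its variance. Thus $2D$ is the Kubo–Mori information on $\mathcal N$.

Finally, let
$$\lambda_{\mathcal T}(h)=\operatorname{dist}\big(\alpha(h),\operatorname{Span}_{\mathbb C}\alpha(\mathcal T)\big)^2,\qquad \kappa_G(\mathcal T)=\sup_{h\notin\mathcal T}\frac{\operatorname{dist}_G(h,\mathcal T)^2}{\lambda_{\mathcal T}(h)}\in(0,\infty],$$
and write $\kappa_G=\kappa_G(\{0\})$.

**Theorem 2.3** (Selection at bounded risk). *For every proper subspace $\mathcal T$,*
$$\kappa_G(\mathcal T)/e\ \le\ Q_G(\mathcal T)\ \le\ \kappa_G(\mathcal T)/e+5c_G.$$
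*Hence $Q_G(\mathcal T)$ is finite if and only if $\alpha(h)\notin\operatorname{Span}_{\mathbb C}\alpha(\mathcal T)$ for all $h\notin\mathcal T$. In particular, $P_G(0)=Q_G(\{0\})$ is finite if and only if $\mathcal N=\{0\}$.*

In the remaining case the divergence can be computed.

**Theorem 2.4** (Sharp price). *Suppose that $\mathcal N\ne\{0\}$. Let $\Gamma$ be the maximum of $|h|_G^2$ on $\{h\in\mathcal N:D(h)=1\}$, and let $\sigma>0$ be the minimum of $\sqrt{W(h)}$ over the maximizers. Then, with $\ell=\log(1/\varepsilon)$,*
$$P_G(\varepsilon)=\Gamma\Big\{\ell-(\sigma+o(1))\sqrt{\ell\log\ell}\Big\}\qquad(\varepsilon\downarrow0).$$

For $N(h,1)$ we have $\Gamma=2$, in agreement with Theorem 1.1. At the other extreme, exactness at a point may cost nothing.

**Theorem 2.5** (Superefficiency at no cost).

(i) *If $2\kappa_G\le c_G$, there is an estimator with $R_{\mathbf M}(0)=0$ and $R_{\mathbf M}(h)<c_G$ for all $h$. Thus $P_G(0)=c_G$.*

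(ii) *If $d\le2$, then $P_G(\varepsilon)>c_G$ for all $0\le\varepsilon<c_G$.*

For pure states the phenomenon is neither local nor asymptotic, and it can occur on many submodels at once.

**Theorem 2.6** (Oracle inequality). *Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_p$ be finite dimensional, with block dimensions $k_0\ge0$ and $k_1,\dots,k_p\ge1$. For each $n\ge1$ there is a POVM on $\mathcal H^{\otimes n}$, whose outcome is a unit vector $\hat\psi\in\mathcal H$, with the following properties. Let $\psi=\bigoplus_j\psi_j$ be any unit vector and put $x_j=\|\psi_j\|^2$. Under $\psi^{\otimes n}$, we have $\Pr(\hat\psi_j=0)=(1-x_j)^n$ for $j\ge1$, and*
$$\mathbb E\big[1-|\langle\hat\psi,\psi\rangle|^2\big]\le\frac1{n+k_0}\Big(k_0-1+\sum_{j=1}^p\min\{k_j\vee2,\ 2(n+1)x_j\}\Big).\tag{2.3}$$

## 3 Preliminaries

Replacing $h$ by $\sqrt Gh$, we assume in Sections 3 and 4 and in the Appendix that $G=I$. The letter $C$ denotes constants depending only on the model. For a POVM $M$ over $\mathbb R^d$ with values in $\mathcal A$, put $R_M(h)=\int|x-h|^2\phi_h(M(dx))$. We say that $M$ selects $\mathcal T$ if $\phi_h(M(\mathcal T))=1$ for all $h\in\mathcal T$.

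We use the following known facts.

* **(F1)** [6, Corollary 3.7]. Under $\rho_h^{(n)}$, the expectation of any finite product of operators $e^{i\xi\cdot X^{(n)}}$ converges to its counterpart under $\phi_h$. The square-root likelihood ratios $\mathcal R_h^{(n)}\ge0$ satisfy $\rho_h^{(n)}\ge\mathcal R_h^{(n)}\rho_0^{(n)}\mathcal R_h^{(n)}$. Moreover, $\operatorname{Tr}\rho_0^{(n)}\mathcal R_h^{(n)}\mathcal R_{h'}^{(n)}$ converges to a continuous function of $(h,h')$ that equals $1$ on the diagonal.
* **(F2)** [6, Theorem 2.4]. If the outcome laws of $M^{(n)}$ converge weakly for every $h$, possibly along a common subsequence, then the limits are $\phi_h(M(\cdot))$ for one POVM $M$ with values in $\mathcal A$.
* **(F3)** [6, Theorem 5.5]. Every $M$ satisfies $\sup_hR_M(h)\ge c_G$.
* **(F4)** [10], [6, Appendix E.4]. There are real linear combinations $Y_i$ of the $X_j$, and observables $\tilde Y_i$ of an independent Gaussian ancilla, such that the sums $Y_i+\tilde Y_i$ commute. Their joint measurement defines a POVM $M_\star$ with law $N(h,V_\star)$ under $\phi_h$, where $\operatorname{Tr}V_\star=c_G$.

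### 3.1 Reduction to the limit model

**Lemma 3.1.**

(i) *For every $M$ there is an estimator $\mathbf M$ with $R_{\mathbf M}=R_M$. If $M$ selects $\mathcal T$, then $\mathbf M$ can be chosen to select $\mathcal T$.*

(ii) *For every $\mathbf M$ of bounded risk there is an $M$ with $R_M\le R_{\mathbf M}$. If $\mathbf M$ selects $\mathcal T$, then so does $M$.*

(iii) *If $P_G(\varepsilon)$ is finite, it is attained by some $M$.*

Both prices may therefore be computed in the limit model, where $P_G(0)=Q_G(\{0\})$ is evident.

### 3.2 Normal form and tail estimates

**Lemma 3.2.** *We have $\mathcal A\cong B(\mathcal F(\mathcal E))\otimes\mathcal A_1$, where $\mathcal F(\mathcal E)$ is the Fock space over $\mathcal E$, and $\mathcal A_1$ is generated by finitely many modes $b_j$ and a classical vector $y$. The density of $\phi_h$ is $|\alpha(h)\rangle\langle\alpha(h)|\otimes\varrho_h$, where $|\alpha\rangle$ is a coherent vector and $\varrho_h$ is a density with respect to $\operatorname{tr}=\operatorname{Tr}\otimes\int dy$. Here*
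$$\varrho_0=Z^{-1}e^{-H},\qquad H=\sum_j\beta_jb_j^*b_j+\tfrac12|y|^2,\qquad0<\beta_j<\infty,$$
*and $\varrho_h$ is the displacement of $\varrho_0$ by a vector $(z,\bar y)$ that depends linearly on $h$. Furthermore,*
$$D(h)=\sum_j\beta_j|z_j|^2+\tfrac12|\bar y|^2,\qquad W(h)=\sum_j\beta_j^2\coth(\beta_j/2)|z_j|^2+|\bar y|^2.$$

**Lemma 3.3.**

(i) *Under $\phi_h$, the observable $H$ has mean at least $D(h)$ and variance at most $C(1+D(h))$.*

(ii) *For $t\ge2$, we have $\phi_0\big((1+H)1_{H\ge t}\big)\le t^{r+1}e^{2-t}$.*

(iii) *Let $\ell\to\infty$, $D(h_\ell)=O(\ell)$, $W(h_\ell)/\ell\to\sigma_1^2>0$ and $s_\ell\to s>0$. Then*
$$\phi_{h_\ell}\big(H>D(h_\ell)+s_\ell\sqrt{\ell\log\ell}\big)=\ell^{-s^2/(2\sigma_1^2)+o(1)}.$$

### 3.3 Two risk inequalities

The first inequality controls the disturbance caused by a test performed before $M_\star$.

**Lemma 3.4.** *Let $A\in\mathcal A$ be a selfadjoint contraction that commutes with the total number operator. If $\sum_i\|[Y_i,A]\|^2\le\gamma^2$ with $\gamma\ge0$, then for all $h$,*
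$$\int|x-h|^2\phi_h(AM_\star(dx)A)\le(\sqrt{c_G}+\gamma)^2.$$
*Also, $\int|x|^2\phi_0(AM_\star(dx)A)\le C\phi_0(A(1+N+H)A)$, where $N$ is the number operator of $\mathcal F(\mathcal E)$.*

The second is a Holevo inequality for biased estimators.

**Lemma 3.5.** *There is a real $d\times d$ matrix $\Lambda$ with the following property. If $R_M$ is bounded, then the bias $\delta(h)$ of $M$ is continuously differentiable, and*
$$R_M(h)\ge c_G+|\delta(h)|^2+\operatorname{Tr}\Lambda\,\partial\delta(h)\qquad(h\in\mathbb R^d).$$

## 4 Proofs of the main theorems

For each upper bound in Theorems 2.3–2.5, we test the hypothesis first and then estimate from the state left by the test. The lower bounds come from supports, from a two-point comparison, and from Lemma 3.5, respectively. Theorem 2.6 is an exact computation.

### 4.1 Proof of Theorem 2.3

Let $\mathcal E_0=\operatorname{Span}_{\mathbb C}\alpha(\mathcal T)$, so that $\mathcal F(\mathcal E)=\mathcal F(\mathcal E_0)\otimes\mathcal F(\mathcal E_0^\perp)$. Let $\Pi\in\mathcal A$ be the projection onto the vacuum of the second factor. Then $\phi_h(\Pi)=e^{-\lambda_{\mathcal T}(h)}$.

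**Step 1: lower bound.** Suppose that $M$ selects $\mathcal T$. Since $\varrho_h$ is faithful, $M(\mathcal T^c)$ annihilates $|\alpha(h)\rangle\langle\alpha(h)|\otimes I$ for every $h\in\mathcal T$.

These coherent vectors are total in $\mathcal F(\mathcal E_0)$. Indeed, if $\zeta$ is orthogonal to them, the entire function $\alpha\mapsto e^{\|\alpha\|^2/2}\langle\zeta|\alpha\rangle$ vanishes on the real subspace $\alpha(\mathcal T)$, and hence on its complex span. Thus $M(\mathcal T^c)\Pi=0$, so $M(\mathcal T)\ge\Pi$ and
$$R_M(h)\ge\operatorname{dist}(h,\mathcal T)^2e^{-\lambda_{\mathcal T}(h)}.\tag{4.1}$$
Optimizing along each ray shows that the supremum of the right side is $\kappa_G(\mathcal T)/e$.

**Step 2: upper bound.** Let $\mathrm{pr}$ be the orthogonal projection onto $\mathcal T$, and define
$$M(B)=\Pi M_\star(\mathrm{pr}^{-1}B)\Pi+\Pi^\perp M_\star(B)\Pi^\perp.$$
This POVM selects $\mathcal T$. Put $A=2\Pi-I$. We have $|\mathrm{pr}\,x-h|^2\le|x-h|^2+\operatorname{dist}(h,\mathcal T)^2$, and $\Pi T\Pi+\Pi^\perp T\Pi^\perp=(T+ATA)/2$ for any operator $T$. Hence
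$$R_M(h)\le\operatorname{dist}(h,\mathcal T)^2e^{-\lambda_{\mathcal T}(h)}+\frac{c_G}2+\frac12\int|x-h|^2\phi_h(AM_\star(dx)A).$$

The part of $Y_i$ acting on $\mathcal F(\mathcal E_0^\perp)$ has the form $a(\zeta_i)+a(\zeta_i)^*$, and the rest commutes with $\Pi$. On that factor, $[Y_i,\Pi]=|\zeta_i\rangle\langle0|-|0\rangle\langle\zeta_i|$, where $\zeta_i$ is read as a one-particle vector. This commutator has norm $\|\zeta_i\|$.

The state is a product over the factors, so $\|\zeta_i\|^2\le(V_\star)_{ii}$. Lemma 3.4 therefore applies with $\gamma=2\sqrt{c_G}$, and gives $R_M(h)\le\kappa_G(\mathcal T)/e+c_G/2+9c_G/2$. ∎

### 4.2 Proof of Theorem 2.4

Write $w=\sqrt{\ell\log\ell}$.

**Step 1: lower bound.** Fix $s>\sigma$. Choose $h_*\in\mathcal N$ with $D(h_*)=1$, $|h_*|^2=\Gamma$ and $W(h_*)=\sigma^2$. Put $h=\sqrt{\ell-sw}\,h_*$.

Suppose that $R_M(0)\le\varepsilon$. Let $T\in\mathcal A_1$ be the compression of $M(\{|x|>1\})$ to the vacuum of $\mathcal F(\mathcal E)$. Markov's inequality gives $\operatorname{tr}\varrho_0T\le\varepsilon$. Since $\alpha(h)=0$, the probability of $\{|x|>1\}$ under $\phi_h$ is $\operatorname{tr}\varrho_hT$.

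Let $t=\ell-\log\ell$ and $P=1_{H\le t}$. We have
$$T\le2PTP+2P^\perp,\qquad\varrho_h\le Z^{-1}I,\qquad Z^{-1}P\le e^t\varrho_0.$$
These inequalities and Lemma 3.3(iii) yield
$$\operatorname{tr}\varrho_hT\le2e^t\varepsilon+2\phi_h(H>t)=\frac2\ell+\ell^{-s^2/(2\sigma^2)+o(1)}=o(\ell^{-1/2}).$$
Consequently, uniformly in $M$,
$$R_M(h)\ge(|h|-1)^2(1-\operatorname{tr}\varrho_hT)\ge\Gamma(\ell-sw)-O(\sqrt\ell).$$

**Step 2: construction.** Now put $t=\ell+(r+2)\log\ell$ and $t'=t+\sqrt t$, so that $t'=\ell+o(w)$. Let $g$ equal $1$ on $(-\infty,t]$, vanish on $[t',\infty)$, and be linear in between. With $\Pi$ the vacuum projection of $\mathcal F(\mathcal E)$, define
$$A=I-\Pi\otimes g(H),\qquad M(B)=AM_\star(B)A+1_B(0)(I-A^2).$$
Lemmas 3.4 and 3.3(ii) give $R_M(0)\le Ct^{r+1}e^{-t}$, which is at most $\varepsilon$ for small $\varepsilon$.

The commutators of $A$ with the canonical observables are bounded uniformly in $t\ge2$. For the annihilation operators $a_j$ of $\mathcal F(\mathcal E)$ we have $\|[a_j,A]\|\le1$, and $y$ commutes with $A$. For the other modes,
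$$[b_j,g(H)]=b_j\big(g(H)-g(H-\beta_j)\big).$$
The difference in parentheses has norm at most $\beta_j/\sqrt t$ and vanishes where $H>t'+\beta_j$. Since $b_j^*b_j\le H/\beta_j$, the squared norm of this commutator is at most $\beta_j(t'+\beta_j)/t\le C$.

Since $I-A^2\le\Pi\otimes1_{H<t'}$, Lemma 3.4 gives
$$R_M(h)\le C+U(h),\qquad U(h):=|h|^2e^{-\lambda(h)}q(h),\qquad q(h):=\phi_h(H<t').$$

**Step 3: maximal risk.** Fix $0<s<\sigma$. It remains to prove that $\sup_hU(h)\le\Gamma(\ell-sw)$ for large $\ell$.

Decompose $h=h_0+h_1$ with $h_0\in\mathcal N$ and $h_1\perp\mathcal N$. Then $|h_1|\le C\sqrt{\lambda(h)}$ and $|h_0|\le\sqrt{\Gamma D(h_0)}\le\sqrt{\Gamma D(h)}+C|h_1|$. By the Schwarz inequality,
$$|h|^2\le(\Gamma D(h)+C)(1+\lambda(h)).\tag{4.2}$$
In particular, $U(h)\le(\Gamma D(h)+C)q(h)$.

Suppose that $U(h_\ell)>\Gamma(\ell-sw)$ along a sequence $\ell\to\infty$. Then $D_\ell:=D(h_\ell)\ge\ell-sw-C$. If $D_\ell\ge\ell+w$, Lemma 3.3(i) and Chebyshev's inequality give
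$$U(h_\ell)\le\frac{CD_\ell^2}{(D_\ell-t')^2}\le\frac{C(\ell+w)^2}{(\ell+w-t')^2}=O(\ell/\log\ell),$$
which is impossible for large $\ell$. Thus eventually $D_\ell<\ell+w$, and $D_\ell/\ell\to1$.

Now (4.2) forces $(1+\lambda(h_\ell))e^{-\lambda(h_\ell)}\to1$. Hence $\lambda(h_\ell)\to0$ and $|h_\ell|^2/\ell\to\Gamma$. Along a subsequence, $h_\ell/\sqrt\ell$ therefore converges to a maximizer in the definition of $\Gamma$, so that $W(h_\ell)/\ell\to\sigma_1^2\ge\sigma^2$.

As $t'\le D_\ell+(s+o(1))w$, Lemma 3.3(iii) gives $1-q(h_\ell)\ge\ell^{-1/2+\eta}$ for some $\eta>0$ and all large $\ell$. It follows that
$$U(h_\ell)\le\big(\Gamma(\ell+w)+C\big)\big(1-\ell^{-1/2+\eta}\big)<\Gamma(\ell-sw)$$
for large $\ell$, a contradiction. Letting $s\to\sigma$ in Steps 1 and 3 completes the proof. ∎

### 4.3 Proof of Theorem 2.5

(i) For the construction we assume only that $\kappa_G<\infty$. We use the adaptive absorption of a single photon, introduced in quantum optics in [3].

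For $0<u<1$, consider the bounded operators $A_{u,j}=u^{N/2}a_j$ on $\mathcal F(\mathcal E)$. They satisfy
$$\int_0^1\sum_jA_{u,j}^*A_{u,j}\,du=\int_0^1Nu^{N-1}du=I-|0\rangle\langle0|,\qquad A_{u,j}|\alpha\rangle=\alpha_je^{-(1-u)\|\alpha\|^2/2}|\sqrt u\alpha\rangle.$$
Together with $|0\rangle\langle0|$, to which we assign $u=0$, they form an instrument. Write $\lambda=\lambda(h)$. The outcome $u$ has density $\lambda e^{-\lambda(1-u)}$ on $(0,1)$ and mass $e^{-\lambda}$ at $0$.

Given $u$, mix each mode $b_j$ with an independent undisplaced copy on a beam splitter of transmissivity $u$. Replace $y$ by $\sqrt u\,y+\sqrt{1-u}\,y'$, where $y'$ is an independent standard normal vector. The conditional state of the whole system is then $\phi_{\sqrt uh}$.

Measure $M_\star$ and multiply the outcome by $\sqrt u$. The result has conditional law $N(uh,uV_\star)$. So $R_M(0)=0$, and
$$R_M(h)=c_G-c_G\,\mathbb E[1-u]+|h|^2\,\mathbb E[(1-u)^2].$$
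For $h\ne0$, the two expectations are $(1-e^{-\lambda})/\lambda$ and $2(1-e^{-\lambda}-\lambda e^{-\lambda})/\lambda^2$. Since $|h|^2\le\kappa_G\lambda$,
$$R_M(h)\le c_G-(c_G-2\kappa_G)\frac{1-e^{-\lambda}}\lambda-2\kappa_Ge^{-\lambda},\tag{4.3}$$
with equality if $|h|^2=\kappa_G\lambda$. Together with Lemma 3.1 and (F3), this proves (i).

(ii) We follow the differential inequality method of [9, 18]. If the assertion fails, then (F3) and Lemma 3.1 give an $M$ with $R_M\le c_G$ and $R_M(0)<c_G$. Lemma 3.5 implies $|\delta|^2+\operatorname{Tr}\Lambda\,\partial\delta\le0$.

Multiply by $\chi^2$, where $\chi$ is Lipschitz with compact support, and integrate by parts. The Schwarz inequality then gives
$$\int\chi^2|\delta|^2dh\le C\int|\nabla\chi|^2dh.$$
Take $\chi=1$ for $|h|\le L$, $\chi=2-\log|h|/\log L$ for $L\le|h|\le L^2$, and $\chi=0$ beyond. For $d\le2$, the right side tends to zero as $L\to\infty$. Hence $\delta\equiv0$, and Lemma 3.5 gives $R_M(0)\ge c_G$, a contradiction. ∎

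### 4.4 Proof of Theorem 2.6

We modify the optimal covariant measurement of [7, 14]. If $k_0=0$, the index $0$ is omitted throughout.

**Step 1: the measurement.** For a multi-index $m=(m_0,\dots,m_p)$, let
$$\mathcal K_m=\bigotimes_j\operatorname{Sym}^{m_j}\mathcal H_j,\qquad d_m=\dim\mathcal K_m=\prod_j\binom{m_j+k_j-1}{m_j}.$$
Then $\operatorname{Sym}^n\mathcal H\cong\bigoplus_{|m|=n}\mathcal K_m$. The $m$th component of $\psi^{\otimes n}$ is $\binom nm^{1/2}\bigotimes_j\psi_j^{\otimes m_j}$, where $\binom nm$ is the multinomial coefficient.

Let $d\omega$ be the product of the uniform probability measures on the unit spheres of the $\mathcal H_j$, and put $\omega^m=\bigotimes_j\omega_j^{\otimes m_j}$. Averaging over phases and applying Schur's lemma gives
$$\int|\omega^m\rangle\langle\omega^{m'}|\,d\omega=\delta_{mm'}\,I_{\mathcal K_m}/d_m.\tag{4.4}$$

For $|m|\in\{n,n+1\}$, consider the Dirichlet law on the simplex with parameters $(m_0+k_0,m_1,\dots,m_p)$. A zero parameter means that the corresponding coordinate vanishes. Let $g_m(y)$ be its density with respect to the sum $\pi$ of these finitely many laws. Define
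$$\eta(y,\omega)=\bigoplus_{|m|=n}\sqrt{d_mg_m(y)}\,\omega^m,\qquad\hat\psi(y,\omega)=\bigoplus_j\sqrt{y_j}\,\omega_j.$$
By (4.4), $|\eta\rangle\langle\eta|\,d\omega\,\pi(dy)$ is a POVM on $\operatorname{Sym}^n\mathcal H$. Complete it arbitrarily on the orthogonal complement.

The outcome $y$ has density $\sum_{|m|=n}\binom nmx^mg_m$. Thus, for $j\ge1$, the probability that $y_j=0$ equals the multinomial probability that $m_j=0$, which is $(1-x_j)^n$.

**Step 2: the mean fidelity.** Put $z_j=\langle\omega_j,\psi_j\rangle$. In the product $\langle\eta,\psi^{\otimes n}\rangle\langle\hat\psi,\psi\rangle$, the coefficient of $z^m$, for $|m|=n+1$, is
$$\sum_{j:\,m_j\ge1}\Big[y_jg_{m-e_j}(y)\,d_{m-e_j}\binom n{m-e_j}\Big]^{1/2}.$$
For $m_j\ge1$ we have
$$y_jg_{m-e_j}=\frac{m_j-1+k_0\delta_{j0}}{n+k_0}\,g_m\quad(\pi\text{-a.e.}),$$
where both sides vanish if $j\ge1$ and $m_j=1$. We also have
$$d_{m-e_j}=\frac{m_j}{m_j+k_j-1}\,d_m,\qquad\binom n{m-e_j}=\frac{m_j}{n+1}\binom{n+1}m.$$
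The coefficient therefore equals
$$\Big[\frac{g_m(y)\,d_m}{(n+1)(n+k_0)}\binom{n+1}m\Big]^{1/2}\Big(n+1-\sum_{j\ge1}\Delta_j\Big),\qquad\Delta_j=m_j-m_j\sqrt{\frac{m_j-1}{m_j+k_j-1}},$$
with $\Delta_j=0$ when $m_j=0$.

By (4.4), the monomials $z^m$ are orthogonal in $L^2(d\omega)$, with squared norms $x^m/d_m$. Hence, if $m$ is multinomial with $n+1$ trials and probabilities $x$,
$$\mathbb E|\langle\hat\psi,\psi\rangle|^2=\frac{\mathbb E\big[(n+1-\sum_{j\ge1}\Delta_j)^2\big]}{(n+1)(n+k_0)}\ge\frac{n+1-2\sum_{j\ge1}\mathbb E\Delta_j}{n+k_0}.\tag{4.5}$$

**Step 3: the contribution of one block.** Clearly $\mathbb E\Delta_j\le\mathbb Em_j=(n+1)x_j$. We claim also that $\Delta_j\le(k_j\vee2)/2$.

Since $\Delta_j$ is nondecreasing in $k_j$ and at most $m_j$, we may assume that $k_j\ge2$ and $m_j\ge k_j/2$. After squaring and rearranging, the claim becomes
$$\frac1{m_j}+\frac1{k_j-1}\le\frac4{k_j}.$$
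This holds because each term on the left is at most $2/k_j$. Inserting both bounds in (4.5) proves (2.3). ∎

## 5 Applications

### 5.1 Independent copies

Consider a finite dimensional i.i.d. model satisfying the regularity conditions of [6, Remark 2.3]. Let $\rho=\rho_{\theta_0}$ have eigenvalues $p_a$ and support projection $P$. Let $\dot\rho_h$ be the derivative in the direction $h$, and let $L_h$ be the corresponding symmetric logarithmic derivative (SLD).

By [6, Theorem C.1], a $D$-extension comes from a space of observables that contains the SLDs and is invariant under Holevo's commutation operator. Give this space the inner product $\operatorname{Re}\operatorname{Tr}\rho AB$. In orthonormal coordinates, $v_h$ is $L_h$, and $\mathcal J$ multiplies the $(a,b)$ entry of an observable by $-i(p_a-p_b)/(p_a+p_b)$. Thus $\alpha(h)$ is identified with the Hilbert–Schmidt operator $\frac12P^\perp L_h\sqrt\rho$, and
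$$D(h)=\frac12\sum_{p_a,p_b>0}c_{ab}\,|(\dot\rho_h)_{ab}|^2,\qquad W(h)=\sum_{p_a,p_b>0}\frac{p_a+p_b}2\,c_{ab}^2\,|(\dot\rho_h)_{ab}|^2.$$
Here $c_{ab}=(\log p_a-\log p_b)/(p_a-p_b)$, read as $1/p_a$ when $p_a=p_b$.

In particular, $\mathcal N=\{h:P^\perp\dot\rho_hP=0\}$. A Hodges estimator of bounded risk exists exactly when every direction moves the support of $\rho$ to first order.

### 5.2 Pure states

For a pure state model, take $G$ to be the SLD information. Then $\lambda(h)=|h|_G^2/4$, so $\kappa_G=4$. Since $c_G\ge d$, Theorem 2.5(i) shows that exactness at a point costs nothing in every pure state model with $d\ge8$.

For the full pure state model on $\mathbb C^{k+1}$, we have $d=2k$ and $c_G=4k$. The two parts of Theorem 2.5 now give a complete answer.

**Corollary 5.1.** *For the full pure state model with the SLD weight, $P_G(0)=c_G$ if and only if the Hilbert space has dimension at least three. For a qubit, $4<P_G(0)<5$.*

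*Proof.* Only the last inequality remains. For a qubit, (4.3) is an equality and gives the risk in (2.2). This risk is continuous and tends to $4$ at infinity, so it suffices to show that it is below $5$ for each $\lambda>0$.

That is equivalent to $(1-\lambda/4)e^\lambda<1+2\lambda$. For $\lambda\le3$, the power series bounds the left side by $1+\frac34\lambda+\frac14\lambda^2+\frac1{24}\lambda^3\le1+\frac{15}8\lambda$. For $\lambda\ge3$, the left side is at most $e^3/4<7$. ∎

In the full pure state model, Theorem 2.3 says that a submodel can be selected locally at bounded risk if and only if its tangent space is a complex subspace. The product states of a bipartite system qualify. The states with real amplitudes do not. For a qubit, a point can be selected at bounded risk, but a great circle cannot.

### 5.3 A mixed qubit

Consider qubit states with known Bloch length $0<\nu<1$ and unknown direction, again with the SLD weight. Here $|\mathcal J|=\nu I$ and $V_\star=(1+\nu)G^{-1}$. Theorem 2.4 gives
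$$P_G(\varepsilon)\sim\frac{2\nu}{\operatorname{artanh}\nu}\log\frac1\varepsilon.$$

An estimator that only processes the outcome of $M_\star$ is an estimator in the classical model $N(h,V_\star)$. The proof of Theorem 2.4, applied to that model, gives the constant $2(1+\nu)$. Measuring efficiently and then thresholding is therefore strictly suboptimal, by a factor that diverges as $\nu\uparrow1$.

### 5.4 Sparse pure states

In Theorem 2.6, suppose that $k_1,\dots,k_p\ge2$. Let $k(\psi)=k_0+\sum_{j\ge1:\,\psi_j\ne0}k_j$. The estimate vanishes on every block $j\ge1$ on which $\psi$ vanishes, and its mean infidelity is at most
$$\frac{k(\psi)-1}{n+k_0}.$$
An oracle who is told the occupied blocks has Holevo bound $(k(\psi)-1)/n$ and minimax risk $(k(\psi)-1)/(n+k(\psi))$ [7]. One measurement therefore meets the Holevo bounds of all $2^p$ oracles, at every sample size and uniformly in $\psi$. In the classical Gaussian sequence model, oracle inequalities for coordinate selection must lose a factor of order $\log p$ [5].

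Two special cases are worth recording.

* With $k_0=1$, $p=1$ and $k_1=k\ge2$, we obtain an estimator on $\mathbb C^{k+1}$ that is exact at a prescribed state and has mean infidelity at most $k/(n+1)$ at every state.
* With $k_0=0$ and one-dimensional blocks, every $s$-sparse state is estimated with mean infidelity at most $(2s-1)/n$. The measurement does not depend on $s$, and the bound does not depend on the ambient dimension.

## 6 Conclusions

The peaks of a quantum Hodges estimator are forced by the directions that preserve the support of the limiting state. If such directions exist, the Kubo–Mori information and the relative entropy variance determine the minimal height to two terms. If there are none, the height is bounded, and the peaks can be removed altogether when $2\kappa_G\le c_G$.

We have not decided whether $P_G(0)=c_G$ in the range $d\ge3$, $\kappa_G/e\le c_G<2\kappa_G$. The exact value of $P_G(0)\in(4,5)$ for the pure qubit model is also open. Finally, Theorems 2.3–2.5 are local, and we do not have a counterpart of Theorem 2.6 with the Holevo constant for mixed states.

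## Appendix. Proofs of the lemmas in Section 3

### A.1 Proof of Lemma 3.1

By (F1), the positive operator $\rho_h^{(n)}-\mathcal R_h^{(n)}\rho_0^{(n)}\mathcal R_h^{(n)}$ has trace tending to zero. The Schwarz inequality then gives
$$\limsup_n\|\rho_h^{(n)}-\rho_{h'}^{(n)}\|_1\le2\lim_n\big[\operatorname{Tr}\rho_0^{(n)}(\mathcal R_h^{(n)}-\mathcal R_{h'}^{(n)})^2\big]^{1/2}=:\omega(h,h'),\tag{A.1}$$
and $\omega(h,h')\to0$ as $h'\to h$.

Call a family $(\mathcal L_h)$ of probability laws *attainable* if, for every $h$, it is the weak limit of the outcome laws of one estimator. A pointwise weak limit of attainable families is again attainable. Indeed, a diagonal choice of POVMs gives convergence for $h\in\mathbb Q^d$. In every family involved, the bounded Lipschitz distance between the laws at $h$ and $h'$ is at most $\omega(h,h')$. Hence (A.1) extends the convergence to all $h$.

(i) We show that $\phi_h(M(\cdot))$ is attainable. By rounding the outcomes and using the closure property, we may assume that $M$ has finitely many effects $M_j$. By Kaplansky's density theorem, each $M_j^{1/2}$ is the strong limit of a sequence of selfadjoint contractions in the linear span of the Weyl operators.

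Fix one set of approximants $A_j$, and obtain $A_j^{(n)}$ by replacing $X$ with $X^{(n)}$. Put $T^{(n)}=\sum_jA_j^{(n)*}A_j^{(n)}$ and $g(x)=(1\vee x)^{-1/2}$. The operators
$$M_j^{(n)}=g(T^{(n)})A_j^{(n)*}A_j^{(n)}g(T^{(n)})$$
are positive and sum to at most $I$. Assign the remainder to the outcome $0$.

The $A_j^{(n)}$ are bounded uniformly in $n$. Polynomial approximation of $g$ and (F1) therefore give
$$\operatorname{Tr}\rho_h^{(n)}M_j^{(n)}\to\phi_h\big(g(T)A_j^2g(T)\big),\qquad T=\sum_jA_j^2.$$
Along the sequence of approximants, $T\to I$ strongly and boundedly, so the right side tends to $\phi_h(M_j)$. The closure property proves attainability, and $R_{\mathbf M}=R_M$ follows by monotone convergence.

If $M$ selects $\mathcal T$, then $\operatorname{dist}(x,\mathcal T)\to0$ in probability under each $h\in\mathcal T$. Choose $\eta_n\downarrow0$ so slowly that $\Pr_h(\operatorname{dist}(x,\mathcal T)>\eta_n)\to0$ on a countable dense subset of $\mathcal T$. By (A.1), this holds on all of $\mathcal T$. Project onto $\mathcal T$ every outcome within $\eta_n$ of it. The resulting estimator selects $\mathcal T$ and has the same limit laws.

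(ii) This is the subsequence form of (F2); compare [11, Theorem 2.2]. Bounded risk makes the outcome laws tight for each $h$. Choose a subsequence along which they converge for all rational $h$. By (A.1), they then converge for all $h$. Apply (F2). The risk inequality follows by monotone convergence in $L$, and the assertion about $\mathcal T$ follows from the portmanteau lemma.

(iii) Take a minimizing sequence of POVMs in the limit model. Their laws are tight for each $h$, and $h\mapsto\phi_h$ is norm continuous. So a subsequence of the laws converges weakly for all $h$. The limit family is attainable by the proof of (i) and the closure property. By (F2), it comes from a POVM. Lower semicontinuity of the risk under weak convergence shows that this POVM is a minimizer. ∎

### A.2 Proof of Lemma 3.2

The observables $V^{-1/2}X$ have mean $v_h$ and covariance $I+i\mathcal J$. An orthogonal change of coordinates splits $\mathcal J$ into a zero block and blocks $\nu\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ with $0<\nu\le1$. The state is a product over these blocks. The zero block gives $y$.

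In a nonzero block with coordinates $X_1,X_2$ and mean $(v_1,v_2)$, the operator $(X_1+iX_2)/(2\sqrt\nu)$ is an annihilation operator. Its state is a thermal state of mean photon number $(1-\nu)/(2\nu)$, displaced by $z=(v_1+iv_2)/(2\sqrt\nu)$.

For $\nu=1$, this is a coherent state, and $z$ is a component of $\alpha(h)$. For $\nu<1$, the inverse temperature is $\beta=2\operatorname{artanh}\nu$. Then $\beta|z|^2=\frac12f(\nu)|v|^2$ and $\beta^2\coth(\beta/2)|z|^2=f(\nu)^2|v|^2$. Summing over the blocks proves the formulas. ∎

### A.3 Proof of Lemma 3.3

Let $\bar n_j=(e^{\beta_j}-1)^{-1}$, and let $r_c$ be the dimension of $y$. A displaced thermal state is a Gaussian mixture of coherent states, whose photon numbers are Poisson. Gaussian integration therefore gives, for $\xi<1$,
$$\phi_h(e^{\xi H})=\frac{\exp\frac{\xi|\bar y|^2}{2(1-\xi)}}{(1-\xi)^{r_c/2}}\prod_j\frac{\exp\frac{|z_j|^2(e^{\xi\beta_j}-1)}{1-\bar n_j(e^{\xi\beta_j}-1)}}{1-\bar n_j(e^{\xi\beta_j}-1)}.\tag{A.2}$$

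(i) Differentiation at $\xi=0$ shows that the mean and variance of $H$ exceed their values at $h=0$ by $D(h)$ and $W(h)$, respectively. Also, $W\le CD$.

(ii) For $0\le\xi<1$, convexity gives $\bar n_j(e^{\xi\beta_j}-1)\le\xi$. Hence $\phi_0(e^{\xi H})\le(1-\xi)^{-r}$. For $x\ge0$ and $t\ge2$,
$$(1+x)1_{x\ge t}\le te^{x/t}e^{(1-2/t)(x-t)}=te^{2-t}e^{(1-1/t)x}.$$
Take $\xi=1-1/t$.

(iii) By (A.2), uniformly in $h$ and $|\xi|\le1/2$,
$$\log\phi_h\big(e^{\xi(H-D(h))}\big)=\tfrac12\xi^2W(h)+O\big(|\xi|+|\xi|^3D(h)\big).$$
Put $h=h_\ell$ and $\xi=a\sqrt{(\log\ell)/\ell}$, and divide by $\log\ell$. The limit is $a^2\sigma_1^2/2$ for every real $a$. By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $(H-D(h_\ell))/\sqrt{\ell\log\ell}$ satisfies a large deviation principle with speed $\log\ell$ and rate function $x^2/(2\sigma_1^2)$. Continuity of this function gives the claim. ∎

### A.4 Proof of Lemma 3.4

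Let $\Psi_h$ be a unit vector representing the product of $\phi_h$ and the ancillary state. Then
$$\int|x-h|^2\phi_h(AM_\star(dx)A)=\sum_i\|(Y_i+\tilde Y_i-h_i)A\Psi_h\|^2.$$
The operator $A$ commutes with the total number operator and with $y$. It therefore preserves the domain of $(1+N+H)^{1/2}$, which contains $\Psi_h$ and on which the $Y_i$ are defined. Thus
$$(Y_i+\tilde Y_i-h_i)A\Psi_h=A(Y_i+\tilde Y_i-h_i)\Psi_h+[Y_i,A]\Psi_h.$$
Minkowski's inequality gives the first assertion. The second follows from $\|Y_i\zeta\|\le C\|(1+N+H)^{1/2}\zeta\|$ and $\|\tilde Y_iA\Psi_0\|\le C\|A\Psi_0\|$. The latter bound holds because the ancilla is independent. ∎

### A.5 Proof of Lemma 3.5

For $\mu\in\mathbb R^r$, let $\psi_\mu\in L^2(\mathcal A)$ be the square root of the density of $N(\mu,\Sigma)$. These vectors form an orbit of the unitary group of displacements. By Lemma 3.2, $\psi_0$ lies in the domain of its generators. So $\mu\mapsto\psi_\mu$ is continuously differentiable. Write $\psi(h)=\psi_{VFh}$.

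Let $\mathcal A$ act by left multiplication, and take a Naimark dilation of $M$, with commuting selfadjoint coordinates $T_i$. Bounded risk implies that $\psi(h)$ lies in the domain of $T_i$ and that $T_i\psi(h)$ is locally bounded. Testing against vectors in that domain shows that $T_i\psi(h)$ is weakly continuous. The mean $m(h)=h+\delta(h)$ satisfies
$$m_i(h')-m_i(h)=\langle\psi(h')-\psi(h),T_i\psi(h')\rangle+\langle T_i\psi(h),\psi(h')-\psi(h)\rangle.$$
Hence $m$ is continuously differentiable, and
$$\partial m=K^\top VF,\qquad K_{ki}=2\operatorname{Re}\langle\partial_{\mu_k}\psi_\mu,T_i\psi_\mu\rangle\big|_{\mu=VFh}.$$

Put $\zeta_j=(X_j-\mu_j)\psi_\mu$, so that $\langle\zeta_j,\zeta_k\rangle=\Sigma_{kj}$. For $A\in\mathcal A$,
$$\langle\zeta_j,A\psi_\mu\rangle=\sum_k\langle\zeta_j,\zeta_k\rangle\,\partial_{\mu_k}\langle\psi_\mu,A\psi_\mu\rangle.$$
Indeed, for $A=e^{i\xi\cdot X}$, both sides equal $i\sum_k\Sigma_{kj}\xi^k\langle\psi_\mu,A\psi_\mu\rangle$, and both sides are normal functionals of $A$.

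Apply this identity at $\mu=VFh$ to $A=\int_{|x|\le L}x_iM(dx)$, and let $L\to\infty$. It follows that $\sum_kK_{ki}\zeta_k$ is the orthogonal projection of $(T_i-m_i)\psi(h)$ onto the complex span of the $\zeta_j$. Comparing Gram matrices, and using that the covariance matrix $U$ of $M$ is real symmetric, we obtain $U\ge K^\top\Sigma K$.

Let $\Phi(B)$ be the infimum in (2.1) with the constraint $K^\top VF=B$ in place of $K^\top VF=I$. We have shown that $R_M\ge|\delta|^2+\Phi(I+\partial\delta)$. The function $\Phi$ is finite because $VF$ has rank $d$. It is convex because the set $\{(U,K):U\ge K^\top\Sigma K\}$ is convex. Since $\Phi(I)=c_G$, a subgradient of $\Phi$ at $I$ supplies $\Lambda$. ∎

## References

[1] Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, Academic Press, 511–528.

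[2] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[3] Calsamiglia, J., Barnett, S. M., Lütkenhaus, N. and Suominen, K.-A. (2001). Removal of a single photon by adaptive absorption. *Phys. Rev. A* **64**, 043814.

[4] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[5] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[6] Fujiwara, A. and Yamagata, K. (2022). Efficiency of estimators for locally asymptotically normal quantum statistical models. arXiv:2209.00832.

[7] Hayashi, M. (1998). Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* **31**, 4633–4655.

[8] Hayashi, M. (2002). Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation. *J. Phys. A* **35**, 7689. arXiv:quant-ph/0202003.

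[9] Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

[10] Holevo, A. S. (1982). *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland.

[11] Karmakar, R. N., Lahiry, S. and Yamagata, K. (2026). Asymptotic efficiency of tests for quantum statistical models. arXiv:2611.19141.

[12] Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201–211.

[13] Li, K. (2014). Second-order asymptotics for quantum hypothesis testing. *Ann. Statist.* **42**, 171–189.

[14] Massar, S. and Popescu, S. (1995). Optimal extraction of information from finite quantum ensembles. *Phys. Rev. Lett.* **74**, 1259–1263.

[15] Rhodes, L. A., Moore, S. W. and Dunningham, J. A. (2026). James-Stein estimation for quantum sensing schemes. arXiv:2607.12651.

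[16] Salmon, W., Strelchuk, S. and Arvidsson-Shukur, D. R. M. (2024). James-Stein estimation in quantum Gaussian sensing. arXiv:2404.02203.

[17] Sen, A. (2026). Learning sparse quantum states. arXiv:2609.12219.

[18] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

[19] Tomamichel, M. and Hayashi, M. (2013). A hierarchy of information quantities for finite block length analysis of quantum tasks. *IEEE Trans. Inform. Theory* **59**, 7693–7710.

[20] Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937–950.
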